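\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\re}{Re}

\title{Stiff order at a fixed cost per step: a sharp barrier for separable integrators of Kronecker sums and methods that attain it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how accurately parabolic problems governed by a Kronecker sum of $d\ge2$ matrices can be integrated when the $\varphi$-functions are replaced by fixed finite sums of Kronecker products. We consider $k$-step methods whose one-dimensional factors are holomorphic functions with power expansions at infinity. This class contains Lawson, directionally split exponential and alternating direction schemes. We prove that such a method can be $A(\alpha)$-stable for some $\alpha>0$ and have stiff order $q>1$ if and only if
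\[
k\ge\lceil (d-1)(q-1)\rceil+\lceil q\rceil-2 .
\]
For integer $q$ the threshold is $d(q-1)-1$. In particular, stable one-step methods of this class cannot exceed order $d/(d-1)$, and the heat equation with a spatially constant source already shows this in the maximum norm. The methods that attain the threshold use fractional powers of the 1D matrices. For sectorial matrices, solutions that are smooth in time, accurate starting values and, if $k\ge2$, Lipschitz nonlinearities, they converge in the Euclidean norm without order reduction. Their number of Kronecker products per step depends on neither the mesh nor the step size.
\end{abstract}

\section{Introduction}

Exponential integrators \cite{HO10} approximate stiff systems of the form $u'+Au=f(t,u)$. For parabolic problems their main asset is \emph{stiff order} \cite{HO05}: the error is at most $C\tau^q$, where $C$ involves time derivatives of the solution and of the source, but not $\lVert A\rVert$, and the source need not satisfy any boundary conditions. On tensor product grids $A$ is often a Kronecker sum $A_1\oplus\dots\oplus A_d$. Its exponential is then a single Kronecker product, which is cheap to apply \cite{CCEOZ}. The $\varphi$-functions, which are responsible for the stiff order, do not factor in this way.

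One remedy is to compute them accurately from exponentials. Croci and Mu\~noz-Matute \cite{CM} and Caliari, Cassini and Zivcovich \cite{CCZ} do so by quadrature followed by scaling and modified squaring. This retains the stiff order, but the number of Kronecker products in each time step grows like $\log\lVert\tau A\rVert$.

The other remedy is to use a fixed formula with a few Kronecker products. Examples are Lawson methods \cite{HLO}, directionally split exponential integrators \cite{CC,Cas}, and Alternating Direction Implicit (ADI) and approximate factorization schemes \cite{Dou,GHH}. These methods can lose order, and their high-order error bounds rest on additional spatial regularity. For instance, the second-order bounds of \cite{CCEO} require the source, or its increments in time, to satisfy boundary conditions. Storing more than one vector is known to help. Douglas and Kim \cite{DK} reduce the splitting error by making it act on a higher time difference, and multistep and general linear ADI methods of high classical order appear in \cite{BC,SRS}. Stability is delicate when all directions are stiff, because amplification factors approach one \cite{BCC} and may become defective \cite[Remark 6]{SRS}. To the best of our knowledge, it was not known which stiff orders a fixed formula can reach, or with how many steps.

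We answer this question for the \emph{separable methods} defined in Section \ref{sec:back}, in every dimension $d\ge2$. For $q>1$, let
\begin{equation}\label{eq:kstar}
k_*(q,d)=\lceil (d-1)(q-1)\rceil+\lceil q\rceil-2 .
\end{equation}
Our contributions are the following:
\begin{itemize}
\item We prove a barrier in the spirit of Dahlquist's \cite{Da56,Da63}. A separable method of stiff order $q$ that is $A(\alpha)$-stable for some $\alpha>0$ has at least $k_*(q,d)$ steps (Theorem \ref{thm:barrier}). If its factors are only rational functions, exponentials and $\varphi$-functions, then $q\le2$ for any number of steps.
\item We construct methods of stiff order $q$ with exactly $k_*(q,d)$ steps that are $A(\alpha)$-stable for $\alpha=\pi/(4d+8)$. With more steps, any angle $\alpha<\pi/2$ is reached (Theorem \ref{thm:main}). For $k\ge2$ these methods treat Lipschitz nonlinearities explicitly. With additional stored vectors, they also have an implementation that is power bounded uniformly in the stiffness (Proposition \ref{prop:power}).
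\item We show that the barrier is not caused by rough data. It holds in the maximum norm for the single Dirichlet problem $u_t-\nabla^2u=t^J$ on a cube, for any $J\ge k$ (Proposition \ref{prop:heat}).
\end{itemize}
Thus a stable exponential Runge--Kutta method implemented as in \cite{CM} cannot keep a stiff order above $d/(d-1)$ with a fixed number of nodes and squarings, but the growing cost can be exchanged for a fixed amount of memory. The results are theoretical. We use constant step sizes, we have not optimized the constants of the construction, and we make no claim about its speed in practice.

Section \ref{sec:back} defines the class of methods. Section \ref{sec:barrier} proves the barrier, and Section \ref{sec:alg} presents and analyzes the new algorithm. Section \ref{sec:problems} treats two model problems, and Section \ref{sec:concl} lists open questions.

\section{Background}\label{sec:back}

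\subsection{Kronecker sum structure and separable functions}
Our model problem is
\begin{equation}\label{eq:ode}
u'(t)+Au(t)=f(t,u(t)),\quad 0\le t\le1,\qquad A=A_1\oplus\dots\oplus A_d,\quad d\ge2 .
\end{equation}
We write $t_n=n\tau$, $\Delta u_n=u_{n+1}-u_n$, and $\lVert\cdot\rVert$ for the Euclidean norm. The scalar variables $x=(x_1,\dots,x_d)$ stand for $\tau A_1,\dots,\tau A_d$, so that $s=x_1+\dots+x_d$ stands for $\tau A$.

For $0<\alpha<\pi/2$, let $\Sigma_\alpha$ be the closed sector $\lvert\arg z\rvert\le\alpha$, including $0$. Let $\mathcal F_\alpha$ consist of the functions $F$ that are holomorphic near $\Sigma_\alpha$ and have a power expansion at infinity. This means that for every $N$, some finite sum of terms $cz^{-\gamma}$ with $c\in\mathbb C$, $\gamma\in\mathbb R$ differs from $F(z)$ by $O(\lvert z\rvert^{-N})$ as $z\to\infty$ in $\Sigma_\alpha$. Rational functions without poles in $\Sigma_\alpha$, $e^{-cz}$ and $\varphi_j(-cz)$ with $c\ge0$ belong to $\mathcal F_\alpha$ and have integer exponents $\gamma$. Here $\varphi_j(z)=\sum_{i\ge0}z^i/(i+j)!$. The real powers of $1+cz$ also belong to $\mathcal F_\alpha$.

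Let $\mathcal K_\alpha$ be the algebra of finite sums of products $F_1(x_1)\cdots F_d(x_d)$ with $F_\mu\in\mathcal F_\alpha$. Such a product acts on vectors as $F_1(\tau A_1)\otimes\dots\otimes F_d(\tau A_d)$, that is, as one Tucker operator. We use the same symbol for an element of $\mathcal K_\alpha$ and for its action.

\subsection{Separable methods and stiff order}
A \emph{separable $k$-step method} is one that, when $f$ does not depend on $u$, takes the form
\begin{equation}\label{eq:method}
\sum_{j=0}^k\rho_j\Delta^ju_n=\tau\sum_i\beta_if(t_n+c_i\tau),\qquad \rho_k=1,
\end{equation}
with finitely many nodes $c_i\in[0,k]$ and fixed coefficients $\rho_j,\beta_i\in\mathcal K_\alpha$. The numbers of stages and of Kronecker products are unrestricted. General linear methods $V_{n+1}=\mathsf RV_n+\tau\sum_i\mathsf B_if(t_n+c_i\tau)$, $u_n=\mathsf CV_n$, with $k$ stored vectors, nodes in $[0,1]$ and entries in $\mathcal K_\alpha$ satisfy \eqref{eq:method} by the Cayley--Hamilton theorem.

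The method is \emph{$A(\alpha)$-stable} if the roots of $\rho(w)=\sum_j\rho_jw^j$ satisfy $\lvert1+w\rvert\le1$ for all $x\in\Sigma_\alpha^d$. It is \emph{$A_0$-stable} if this holds for $x\in[0,\infty)^d$. In both cases the $\rho_j$ are bounded on $[0,\infty)^d$.

Set
\[
\lvert u\rvert_r=\max_{j\le r}\max_{0\le t\le1}\lVert(I+A)u^{(j)}(t)\rVert .
\]
Since $Au=f-u'$, this quantity is controlled by time derivatives of $u$ and $f$ alone. The method has \emph{stiff order $q$} if there are $r$, $C$ and $\tau_0$ such that, with exact starting values, the errors $e_n=u_n-u(t_n)$ satisfy
\[
\max_{t_n\le1}\lVert e_n\rVert\le C\tau^q\lvert u\rvert_r
\]
for all $\tau\le\tau_0$, all symmetric positive definite $A_\mu$ of any size, and all $u\in C^r$, with $f=u'+Au$.

We attach to \eqref{eq:method} the formal power series
\[
\sigma(w)=\sum_i\beta_i(1+w)^{c_i},\qquad L(w)=s+\log(1+w),\qquad D(w)=L(w)\sigma(w)-\rho(w).
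\]
A subscript $j$ denotes the coefficient of $w^j$. With $\ell_i=(-1)^{i-1}/i$ we have
\begin{equation}\label{eq:D}
D_j=s\sigma_j+\sum_{i<j}\ell_{j-i}\sigma_i-\rho_j\in\mathcal K_\alpha .
\end{equation}
On polynomials $\tau\,d/dt=\log(1+\Delta)$. For a polynomial solution $u$ the error therefore obeys
\begin{equation}\label{eq:err}
\rho(\Delta)e_n=D(\Delta)u(t_n).
\end{equation}

\begin{remark}
The class does not contain algorithms whose formula changes with $\lVert\tau A\rVert$ or with the number of steps. It also excludes entrywise division in an eigenbasis, and corrections built from boundary values of the data \cite{CR}.
\end{remark}

\section{Order barrier}\label{sec:barrier}
The order conditions force certain coefficients $\rho_j$ to be divisible by $s$ to leading order. We show that such coefficients must decay quickly, and that a stable polynomial needs many roots to produce this decay.

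\subsection{Decay of separable functions}
Let $F\in\mathcal K_\alpha$ and $\xi\in(0,\infty)^d$. Multiplying the expansions of the factors gives an asymptotic expansion $F(X\xi)\sim\sum_oX^{-o}F_o(\xi)$ as $X\to\infty$ in $\Sigma_\alpha$. Each $F_o$ is a finite combination of monomials $\xi_1^{-\gamma_1}\cdots\xi_d^{-\gamma_d}$ with $\sum\gamma_\mu=o$. Let $\ord F$ be the least $o$ with $F_o\not\equiv0$, and let $\lead F$ be this $F_o$. If there is no such $o$, set $\ord F=\infty$. Then $\ord F\ge o$ holds exactly when $F(X\xi)=O(X^{-o})$ for each $\xi$ as $X\to+\infty$.

\begin{lemma}\label{lem:div}
Let $F,G\in\mathcal K_\alpha$, with $F$ bounded on $[1,\infty)^d$ and $\ord(F-sG)>\ord F$. Then $\ord F\ge d-1$.
\end{lemma}
\begin{proof}
Let $V_\mu$ be the span of the functions $x_\mu\mapsto F(x)$ obtained by fixing the other variables in $[1,\infty)$. This is a finite-dimensional subspace of $\mathcal F_\alpha$, and $F\in V_1\otimes\dots\otimes V_d$. The elements of $V_\mu$ are bounded on $[1,\infty)$, so their expansions contain no positive powers. Hence $\lead F$ contains no positive power of any $\xi_\mu$.

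By assumption, $\ord G=\ord F+1$ and $\lead F=(\xi_1+\dots+\xi_d)\lead G$. The highest power of $\xi_\mu$ in this product exceeds the highest one in $\lead G$ by exactly one. Every monomial of $\lead G$ thus has $\gamma_\mu\ge1$ for all $\mu$, and so $\ord G\ge d$.
\end{proof}

\subsection{Lower bound on the number of steps}

\begin{theorem}\label{thm:barrier}
Let a separable $k$-step method in dimension $d\ge2$ have stiff order $q>1$.
\begin{enumerate}[label=(\roman*)]
\item If it is $A(\alpha)$-stable for some $\alpha>0$, then $k\ge k_*(q,d)$.
\item If it is $A_0$-stable, then $k\ge k_*(q,d)-1$ and $k\ge(d-1)(q-1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:barrier}
An $A_0$-stable separable one-step method has stiff order at most $d/(d-1)$. An $A(\alpha)$-stable separable method whose factors have only integer exponents has stiff order at most $2$, for any $k$.
\end{corollary}

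\begin{proof}
We prove the theorem and the corollary together. Put
\[
p=\lceil q\rceil-1,\qquad \omega_*=\frac1{q-1},\qquad o_j=\ord\rho_j,\qquad \Lambda(\omega)=\min_{0\le j\le k}(o_j+j\omega).
\]
We have $o_j\ge0$ by stability, and $o_k=0$.

\emph{Step 1: order conditions.} We claim that
\begin{align}
&D_j=0\ \text{ on }[1,\infty)^d &&\text{for }j\le\min(k,p-1),\label{eq:a}\\
&\ord D_j+j\omega\ge\Lambda(\omega)+(q-1)\omega-1&&\text{for }j\le k,\ \omega>0.\label{eq:b}
\end{align}
Fix $j\le k\le J$ and let $g(t)=t^J$. For all small $\tau$ there are weights $v_n$, vanishing unless $t_n\in(\frac14,\frac12)$, such that
\begin{equation}\label{eq:weights}
\sum_nv_n\Delta^ig(t_n)=\tau^j\delta_{ij}\quad(i\ge0),\qquad \sum_n\lvert\Delta^iv_n\rvert\le C\tau^i\quad(i\le k).
\end{equation}
Indeed, choose $\psi_0,\dots,\psi_J\in C_c^\infty(\frac14,\frac12)$ with $\int\psi_lg^{(i)}=\delta_{il}$. The matrix with entries $\tau\sum_n\psi_l(t_n)\tau^{-i}\Delta^ig(t_n)$ tends to the identity. We can thus take $v_n=\tau\psi(t_n)$, where $\psi$ is a combination of the $\psi_l$ with bounded coefficients.

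Now take $J=k$, $x\in[1,\infty)^d$, the scalars $A_\mu=x_\mu/\tau$ and $u=\tau g/s$. Then $\lvert u\rvert_r\le C$. Multiplying \eqref{eq:err} by $v_n$ and summing by parts gives
\[
\lvert D_j\rvert\tau^j\le Cs\,\tau^{q-1}\sum_{i=0}^k\lvert\rho_i\rvert\tau^i .
\]
Letting $\tau\to0$ at fixed $x$ proves \eqref{eq:a}, since $p-1<q-1$. Taking $x=X\xi$ and $\tau=X^{-\omega}$ with $X\to\infty$ proves \eqref{eq:b}. The remaining steps use only \eqref{eq:a}, \eqref{eq:b} and stability.

\emph{Step 2: the low coefficients decay.} We show by induction on $j\le\min(k,p-1)$ that $\sigma_j$ is bounded on $[1,\infty)^d$ and $\ord\sigma_j\ge d$. By \eqref{eq:D} and \eqref{eq:a}, the function $F=s\sigma_j=\rho_j-\sum_{i<j}\ell_{j-i}\sigma_i$ is bounded. Either $\ord F=\infty$, or Lemma \ref{lem:div} gives $\ord F\ge d-1$. This completes the induction. Then \eqref{eq:D} gives $o_j\ge d-1$ for the same $j$. Since $o_k=0$, we conclude that
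\begin{equation}\label{eq:low}
p\le k,\qquad o_j\ge d-1\quad\text{for }j\le p-1 .
\end{equation}

\emph{Step 3: the dominant coefficient decays.} Let $j_*$ be the smallest index that minimizes $o_j+j\omega_*$. Fix $\omega>\omega_*$ so close to $\omega_*$ that $o_{j_*}+j_*\omega=\Lambda(\omega)$. By \eqref{eq:b}, $\ord D_j+j\omega>\Lambda(\omega)$ for $j\le k$. Induction in \eqref{eq:D} gives $\ord\sigma_j+j\omega\ge\Lambda(\omega)+1$. Using \eqref{eq:D} again, we get $\ord(\rho_j-s\sigma_j)+j\omega>\Lambda(\omega)$. For $j=j_*$, Lemma \ref{lem:div} applies. Together with the minimality of $j_*$, it yields
\begin{equation}\label{eq:dom}
d-1\le o_{j_*}\le(k-j_*)\omega_* .
\end{equation}
In particular $k\ge(d-1)(q-1)$, which proves the first statement of the corollary.

\emph{Step 4: stability.} Consider the Newton polygon, that is, the lower convex hull of the points $(j,o_j)$ with $o_j<\infty$. Take an edge from $j_1$ to $j_2$. Its slope is $-\omega$ for some $\omega\ge0$. Fix $\xi$ at which none of the functions $\lead\rho_j$ with $o_j<\infty$ vanishes. For $x=X\xi$ and $X\to\infty$ in $\Sigma_\alpha$,
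\[
X^{\Lambda(\omega)}\rho(X^{-\omega}v)\to v^{j_1}P(v)
\]
locally uniformly in $v$. The polynomial $P$ has degree $j_2-j_1$. Its coefficient of $v^{j-j_1}$ is nonzero exactly when $(j,o_j)$ lies on the edge, so $P(0)\ne0$. By Hurwitz's theorem, each root $v$ of $P$ is a limit of numbers $X^\omega w$, where $w$ is a root of $\rho$.

Assume $A(\alpha)$-stability. If $\omega=0$, then $\lvert1+v\rvert\le1$ and $v\neq0$, so $\re v<0$. If $\omega>0$, we let $X\to\infty$ along the ray of argument $\phi$. Since $\re w\le0$, we obtain $\re(e^{-\mathrm i\omega\phi}v)\le0$ for all $\lvert\phi\rvert\le\alpha$, and again $\re v<0$. By the Gauss--Lucas theorem, no derivative of $P$ of order at most $\deg P$ vanishes at $0$. Thus $(j,o_j)$ lies on the edge for \emph{every} integer $j\in[j_1,j_2]$.

Under $A_0$-stability we only get $\re v\le0$. In this case no two consecutive coefficients of $P$ vanish. To see this, let $\tilde P$ be a nonconstant derivative of $P$, possibly $P$ itself, with $\tilde P(0)\ne0=\tilde P'(0)$. Its roots $v_i$ satisfy $\re v_i\le0$ and $\sum v_i^{-1}=0$, so they are purely imaginary. Hence $\tilde P''(0)/\tilde P(0)=-\sum v_i^{-2}>0$.

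\emph{Step 5: conclusion.} To the right of $j_*$ the slopes of the polygon lie in $[-\omega_*,0]$. A point $(j,o_j)$ on the polygon with $j\ge j_*$ and $o_j\ge d-1$ therefore satisfies $d-1\le(k-j)\omega_*$, that is,
\[
k\ge j+\lceil(d-1)(q-1)\rceil .
\]
By \eqref{eq:low}, \eqref{eq:dom} and Step 4, in case (i) we may take $j=\max(j_*,p-1)$. In case (ii) we take $j=j_*$ if $j_*\ge p-2$, and otherwise whichever of $p-2$ and $p-1$ lies on the polygon. This proves the theorem.

Finally, suppose in case (i) that all exponents are integers and $q>2$. For $j_*\le j<k$, the differences $o_j-o_{j+1}$ are integers in $[0,\omega_*]\subset[0,1)$. Then $o_{j_*}=0$, contrary to \eqref{eq:dom}.
\end{proof}

\begin{remark}
The proof uses only polynomial solutions and makes no use of the starting values. It therefore covers any starting procedure. It also covers methods that sample $\tau^lf^{(l)}$, such as W-methods, since these only add factors $\log^l(1+w)$ to $\sigma$.
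\end{remark}

\section{New algorithm}\label{sec:alg}
The proof above indicates what an extremal method must look like. All roots of $\rho$ should be of size about $X^{-1/(q-1)}$ when every $x_\mu$ is of size $X$, and the low coefficients should be nearly divisible by $s$. Power sums of fractional powers provide both properties. Throughout this section,
\[
p=\lceil q\rceil-1,\qquad m\ge(d-1)(q-1)\ \text{ is an integer},\qquad k=m+p-1 .
\]
Note that $m\ge p\ge1$. Hence $p\le k$, and $p<k$ whenever $k\ge2$. We assume that
\begin{equation}\label{eq:angle}
\alpha\le\frac{\pi}{4(d+2)}\qquad\text{or}\qquad m\ge\frac{21d}{\cos\alpha}.
\end{equation}
The constants hidden in $\lesssim$ and $\asymp$ never depend on $\tau$ or on $x\in\Sigma_\alpha^d$. We often use that $\lvert s\rvert\ge\re s\ge\cos\alpha\sum_\mu\lvert x_\mu\rvert$.

\subsection{Construction of the coefficients}
The construction has three small parameters $\nu,\varepsilon,\delta\in(0,1)$. Set $y_\mu=1+\varepsilon x_\mu$ and
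\[
a_\mu=\prod_{\mu'\ne\mu}y_{\mu'}^{-1/m},\qquad P_i=\frac1d\sum_{\mu=1}^da_\mu^i\quad(0\le i\le m),\qquad a=P_1,\qquad P_i=P_ma^{i-m}\quad(m<i\le k).
\]
With $S_\beta=\frac1d\sum_\mu y_\mu^\beta$, we have $P_i=S_{i/m}\prod_\mu y_\mu^{-i/m}$ for $i\le m$. Let $Y=\max_\mu\lvert y_\mu\rvert$. Since $\lvert y_\mu\rvert\ge1$ and $\lvert\arg y_\mu\rvert\le\alpha$, we have $\lvert S_\beta\rvert\asymp Y^\beta$ for $0\le\beta\le1$. Therefore, uniformly in $\varepsilon$,
\begin{equation}\label{eq:size}
\lvert P_i\rvert\asymp\lvert a\rvert^i,\qquad \lvert a_\mu\rvert\lesssim\lvert a\rvert\le1,\qquad \lvert a\rvert\gtrsim Y^{-(d-1)/m}\gtrsim(1+\lvert s\rvert)^{-1/(q-1)} .
\end{equation}

Define the constants $g_i$ and the polynomials $Q$ and $T$ by
\begin{equation}\label{eq:T}
Q(w)=\prod_{i=2}^k(w+\nu^{i-1}),\qquad (1+w)Q(w)=\sum_{i=0}^kg_iw^{k-i},\qquad T(w)=\sum_{i=0}^kg_iP_iw^{k-i}.
\end{equation}
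The polynomial $T$ is our model for $\rho$ when $s$ is large. Its low coefficients contain the factor $S_1=1+\varepsilon s/d$:
\[
T_j=S_1B_j,\qquad B_j=g_{k-j}\,a^{p-1-j}\prod_\mu y_\mu^{-1}\in\mathcal K_\alpha\qquad(j<p).
\]
When $s$ is small, $\rho$ needs a root close to $e^{-s}-1$. We join the two regimes by setting $\chi=(1-e^{-s})^{p+2}$, $Z(w)=\big((1-\chi)(1+w)-e^{-s}\big)Q(w)$ and
\begin{equation}\label{eq:ideal}
\rho^*=\chi T+Z=(1+w-e^{-s})Q+\chi\,\big(T-T|_{x=0}\big).
\end{equation}
This polynomial is monic of degree $k$, with coefficients in $\mathcal K_\alpha$.

The right-hand side of the method should be close to $\rho^*/L$, so we expand
\begin{equation}\label{eq:GH}
\frac{S_1\chi}{L}=\sum_jG_j(s)w^j,\qquad \frac{e^sZ}{L}=\sum_jH_j(s)w^j .
\end{equation}
For $j\le p+1$, the functions $G_j$ and $H_j$ are entire and have finite limits as $s\to\infty$ in $\Sigma_\alpha$. Indeed, the $j$-th coefficient of $1/L$ is a polynomial in $1/s$ of degree $j+1$ without constant term, $\chi$ vanishes to order $p+2$ at $0$, $e^sZ$ is a polynomial in $w$ and $e^{-s}$, and
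\[
\frac{1+w-e^{-s}}{L}=\int_0^1e^{-\theta s}(1+w)^{1-\theta}\,d\theta .
\]
The functions $G_j$ and $H_j$ take the place of the $\varphi$-functions. As in \cite{CM,Gra}, we approximate them by sums of exponentials, which are separable. Here a \emph{fixed} accuracy will be enough.

\begin{lemma}\label{lem:exp}
Let $G$ be entire, with a finite limit as $s\to\infty$ in $\Sigma_\alpha$. For every $\delta>0$ there is a finite sum $\tilde G(s)=\sum_ib_ie^{-\theta_is}$ with $\theta_i\ge0$ such that $\lvert G-\tilde G\rvert\le\delta\min(1,\lvert s\rvert^2)$ on $\Sigma_\alpha$. If $G$ is real on $\mathbb R$, the $b_i$ can be taken real.
\end{lemma}
\begin{proof}
Write $G=G(0)+G'(0)(1-e^{-s})+(1-e^{-s})^2\hat G$. The function $\hat G$ is holomorphic near $\Sigma_\alpha$ and has a limit at infinity, and it suffices to approximate it uniformly. The map $s\mapsto1/(1+s)$ takes $\Sigma_\alpha\cup\{\infty\}$ to a compact lens. By Mergelyan's theorem, $\hat G$ is a uniform limit of polynomials in $1/(1+s)$.

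Sums of exponentials form an algebra, so it remains to approximate $1/(1+s)=\int_0^\infty e^{-\theta}e^{-\theta s}d\theta$. Restrict the integral to a compact subinterval of $(0,\infty)$. There its Riemann sums converge uniformly in $s$, because $\lvert\partial_\theta e^{-\theta s}\rvert\le1/(\theta\cos\alpha)$. For the last claim, average $\tilde G(s)$ and $\overline{\tilde G(\bar s)}$.
\end{proof}

We present the method in Algorithm \ref{alg}. All its coefficients lie in $\mathcal K_\alpha$, and it is explicit in $f$ when $k\ge2$.

\begin{algorithm}[h!]
\caption{Separable $k$-step method of stiff order $q$.}\label{alg}
\begin{description}[leftmargin=1em]
\item[Input:] $q$, $m$, $\alpha$, the parameters $\nu,\varepsilon,\delta$ from Lemma \ref{lem:roots}, the matrices $A_\mu$, a step size $\tau$, and $u_0,\dots,u_{k-1}$.
\begin{itemize}
\item For $j\le p$, approximate $G_j$ and $H_j$ in \eqref{eq:GH} by $\tilde G_j$ and $\tilde H_j$ as in Lemma \ref{lem:exp}.
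\item Set $\sigma(w)=\sum_{j=0}^p\sigma_jw^j$, where $\sigma_j=\sum_{i=0}^{\min(j,p-1)}\tilde G_{j-i}B_i+e^{-s}\tilde H_j$.
\item Set $\rho_j=(L\sigma)_j$ for $j<p$, and $\rho_j=\rho_j^*$ for $p\le j\le k$.
\item Compute once the exponentials and fractional powers of 1D matrices that occur in $\rho$ and $\sigma$.
\item For $n=0,1,\dots$, obtain $u_{n+k}$ from $\rho(\Delta)u_n=\tau\sigma(\Delta)f_n$, where $f_n=f(t_n,u_n)$.
\end{itemize}
\item[Output:] The approximations $u_n$ to $u(t_n)$.
\end{description}
\end{algorithm}

\subsection{Consistency and stability}
For $j\le p+1$, define $\sigma_j^*$ like $\sigma_j$, but with $G$ and $H$ in place of $\tilde G$ and $\tilde H$. By \eqref{eq:GH},
\[
L\sigma^*\equiv\rho^*-\chi\sum_{j\ge p}T_jw^j\pmod{w^{p+2}}.
\]
With the convention $T_j=0$ for $j>k$, this gives
\begin{equation}\label{eq:diff}
\rho_j-\rho_j^*=\big(L(\sigma-\sigma^*)\big)_j\quad(j<p),\qquad D_j=\big(L(\sigma-\sigma^*)\big)_j-\chi T_j\quad(j=p,p+1).
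\end{equation}
By \eqref{eq:size}, $\lvert B_i\rvert+\lvert e^{-s}\rvert\le C_\varepsilon\lvert a\rvert^{k-i}/(1+\lvert s\rvert)$, where $C_\varepsilon$ may depend on $\nu$ and $\varepsilon$ but not on $\delta$. Hence
\begin{equation}\label{eq:pert}
\lvert\rho_j-\rho_j^*\rvert\le C_\varepsilon\delta\min(1,\lvert s\rvert^2)\lvert a\rvert^{k-j},\qquad \lvert\rho_j\rvert\lesssim\lvert a\rvert^{k-j},\qquad \lvert\sigma_j\rvert\lesssim\frac{\lvert a\rvert^m}{1+\lvert s\rvert}.
\end{equation}
For $j\le k+2$ we obtain
\begin{equation}\label{eq:defect}
D_j=0\ \text{ if }j<p,\qquad \lvert D_j\rvert\lesssim\lvert a\rvert^{\max(k-j,0)},\qquad \lvert D_j\rvert\lesssim\lvert s\rvert^{\max(p+2-j,0)}\ \text{ if }\lvert s\rvert\le1 .
\end{equation}
The first relation holds by construction. The second follows from \eqref{eq:pert}, since $m>k-p$. The third follows from \eqref{eq:diff}, because $\sigma_i-\sigma_i^*=O(\lvert s\rvert^2)$ for $i\le p$, and the bounded function $\sigma_{p+1}^*$ enters only $D_{p+1}$, where it is multiplied by $s$.

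The next lemma relies on the classical separation of roots by widely spaced coefficients, as in Pellet's theorem \cite{Mar}.

\begin{lemma}\label{lem:roots}
Under \eqref{eq:angle}, the parameters $\nu,\varepsilon,\delta$ can be chosen, depending only on $d,q,m,\alpha$, so that for every $x\in\Sigma_\alpha^d$ the roots of $\rho$ can be numbered to satisfy
\[
\lvert w_i\rvert\lesssim\lvert a\rvert\quad(i\ge1),\qquad 1-\lvert1+w_1\rvert\gtrsim\lvert a\rvert\min(1,\lvert s\rvert),\qquad 1-\lvert1+w_i\rvert\gtrsim\lvert a\rvert\quad(i\ge2).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the ratios $\lambda_i=P_i/P_{i-1}$ satisfy $\lvert\arg\lambda_i\rvert\le\pi/4$.} Since $\lambda_i=\lambda_1$ for $i>m$, let $\beta=i/m\le1$. Then
\[
\lvert\arg\lambda_i\rvert\le\lvert\arg S_\beta-\arg S_{\beta-1/m}\rvert+d\alpha/m,\qquad \lvert\arg S_\beta\rvert\le\beta\alpha .
\]
This settles the first case of \eqref{eq:angle}. In the second case $d\alpha/m\le\pi/8$, and the difference of arguments is at most $\pi/8$ if $\beta\le\frac18$. If $\beta>\frac18$, then $\beta-\frac1m\ge\frac1{16}$. With $z_\mu=y_\mu/Y$ and $\gamma\in[\frac1{16},1]$ we have
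\[
\Big\lvert\frac{d}{d\gamma}\arg S_\gamma\Big\rvert\le\frac{\sum_\mu\lvert z_\mu\rvert^\gamma\lvert\log z_\mu\rvert}{\lvert\sum_\mu z_\mu^\gamma\rvert}\le\frac{d\,(16/e+\pi/2)}{\cos\alpha}\le\frac{8d}{\cos\alpha}.
\]
The difference is then at most $8/21<\pi/8$.

\emph{Step 2: choice of $\nu$.} Consider any monic polynomial whose coefficients differ from those of $T$ by a relative amount of at most $\delta_0$. Fix $i\in\{1,\dots,k\}$, substitute $w=\nu^{i-1}\lambda_iv$, and divide by $g_iP_i(\nu^{i-1}\lambda_i)^{k-i}$. We have $g_l=\nu^{l(l-1)/2}(1+O(\nu))$. By \eqref{eq:size}, the coefficient of $v^{k-l}$ is then $O(\nu^{(l-i)(l-i+1)/2})$, and the polynomial equals $v^{k-i}(v+1)+O(\nu+\delta_0)$, uniformly in $x$ and $\varepsilon$.

For small $\nu$ and $\delta_0$, Rouch\'e's theorem gives a root
\[
w_i=-\nu^{i-1}\lambda_i(1+\vartheta_i),\qquad\lvert\vartheta_i\rvert\le0.1 .
\]
Since $\lvert\lambda_i\rvert\asymp\lvert a\rvert$ and $\lvert\lambda_1\rvert\le1$, for small $\nu$ these $k$ roots are distinct and $\lvert w_i\rvert\le1.1$. Step 1 gives $\re w_i\le-0.6\lvert w_i\rvert$. Therefore $\lvert1+w_i\rvert^2\le1-0.1\lvert w_i\rvert$, and the conclusion of the lemma holds for this polynomial. We now fix $\nu$ and $\delta_0$.

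\emph{Step 3: large $s$.} The coefficients of $\rho^*-T$ are $O(\lvert e^{-s}\rvert)$. By \eqref{eq:size}, those of $T$ are bounded below by a negative power of $1+\lvert s\rvert$. Hence there is $R\ge1$, independent of $\varepsilon$, such that $\lvert\rho_j^*/T_j-1\rvert\le\delta_0/2$ for $\lvert s\rvert\ge R$. By \eqref{eq:pert}, Step 2 applies to $\rho$ on this set once $\delta$ is small in terms of $\varepsilon$.

\emph{Step 4: bounded $s$.} Let $0<\lvert s\rvert\le R$, so that $\lvert a\rvert\asymp1$. By \eqref{eq:ideal} and \eqref{eq:pert}, the coefficients of $\rho-(1+w-e^{-s})Q$ are at most $(C_R\varepsilon+C_\varepsilon\delta)\lvert s\rvert$ in modulus. Choose $c>0$ such that $\lvert e^{-s}\rvert\le1-2c\lvert s\rvert$ on this set and $2cR\le\nu^{k-1}$. On the circle $\lvert1+w\rvert=1-c\lvert s\rvert$ we have
\[
\lvert(1+w-e^{-s})Q(w)\rvert\ge c\lvert s\rvert(cR)^{k-1}.
\]
Take first $\varepsilon$ and then $\delta$ small. By Rouch\'e's theorem, all roots of $\rho$ lie inside this circle. Finally, $\rho=wQ$ at $x=0$. By continuity, $k-1$ of the roots keep a fixed distance from the circle $\lvert1+w\rvert=1$ when $s$ is near $0$.
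\end{proof}

\subsection{Error bounds}
To pass from scalars to non-normal matrices we use the following result.

\begin{theorem}[Crouzeix and Palencia \cite{CP}]
If $F$ is a matrix-valued function holomorphic near the numerical range $W(B)$ of a matrix $B$, then $\lVert F(B)\rVert\le(1+\sqrt2)\sup_{W(B)}\lVert F\rVert$.
\end{theorem}
Suppose that $W(A_\mu)\subset\Sigma_\alpha$ for all $\mu$. Applying the theorem to one variable at a time gives
\begin{equation}\label{eq:CP}
\lVert F(\tau A_1,\dots,\tau A_d)\rVert\le(1+\sqrt2)^d\sup_{\Sigma_\alpha^d}\lVert F\rVert
\end{equation}
for every $F$ that is holomorphic near $\Sigma_\alpha^d$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $q>1$ and $0<\alpha<\pi/2$. Let the integer $m\ge(d-1)(q-1)$ satisfy \eqref{eq:angle}. Then Algorithm \ref{alg} is an $A(\alpha)$-stable separable method with $k=m+\lceil q\rceil-2$ steps. Its number of Tucker operators per step depends only on $d,q,m,\alpha$.

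Assume that $W(A_\mu)\subset\Sigma_\alpha$ for all $\mu$ and that $f$ is Lipschitz in $u$ with constant $L_f$. If $k=1$, assume that $f$ does not depend on $u$. Then for every solution $u\in C^{k+4}$ of \eqref{eq:ode} and every $\tau\le1/k$,
\begin{equation}\label{eq:main}
\max_{t_n\le1}\lVert e_n\rVert\le C\Big(\tau^q\lvert u\rvert_{k+4}+\max_{0\le j<k}\tau^{-j}\lVert\Delta^je_0\rVert\Big),
\end{equation}
where $C$ depends only on $d,q,m,\alpha$ and $L_f$.
\end{theorem}

\begin{corollary}\label{cor:main}
For $d\ge2$ and $q>1$, a separable $k$-step method of stiff order $q$ that is $A(\alpha)$-stable for some $\alpha>0$ exists if and only if $k\ge k_*(q,d)$.
\end{corollary}

\begin{proof}
The corollary follows from Theorems \ref{thm:barrier} and \ref{thm:main} with $\alpha=\pi/(4d+8)$. Stability is contained in Lemma \ref{lem:roots}, so it remains to prove \eqref{eq:main}.

\emph{Step 1: the recurrence.} Put $\zeta_i=1+w_i$ and $\Gamma_i=\sum_{0\le l\le1/\tau}\lvert\zeta_i\rvert^l$. Lemma \ref{lem:roots} gives
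\[
\Gamma_1\lesssim\big(\lvert a\rvert\min(1,\lvert s\rvert)+\tau\big)^{-1},\qquad \Gamma_i\lesssim(\lvert a\rvert+\tau)^{-1}\quad(i\ge2).
\]
Let $h_l$ denote the complete homogeneous symmetric polynomial of degree $l$, with $h_l=0$ for $l<0$. Solving one factor $\Delta-w_i$ at a time, we find that the solution of $\rho(\Delta)e_n=b_n$ is
\begin{equation}\label{eq:sol}
e_n=\sum_{j=0}^{k-1}h_{n-j}(\zeta_1,\dots,\zeta_{j+1})\Big(\prod_{i\le j}(\Delta-w_i)\,e\Big)_0+\sum_{l=0}^{n-k}K_{n-k-l}\,b_l,\qquad K_l=h_l(\zeta_1,\dots,\zeta_k).
\end{equation}
The $h_l$ are convolutions of geometric sequences. For indices up to $1/\tau$ we thus have $\lvert h_l(\zeta_1,\dots,\zeta_{j+1})\rvert\le\Gamma_2\cdots\Gamma_{j+1}$ and $\sum_l\lvert K_l\rvert\le\Gamma_1\cdots\Gamma_k$.

Since $\lvert w_i\rvert\lesssim\lvert a\rvert$, the total coefficient of $\Delta^je_0$ in \eqref{eq:sol} is $O((\lvert a\rvert+\tau)^{-j})$, and hence $O(\tau^{-j})$. Moreover, \eqref{eq:pert} and \eqref{eq:size} give
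\begin{equation}\label{eq:kernel}
\lvert\sigma_jK_l\rvert\lesssim\frac{\lvert a\rvert^{m-k+1}}{1+\lvert s\rvert}=\frac{\lvert a\rvert^{2-p}}{1+\lvert s\rvert}\lesssim1 .
\end{equation}
These coefficients are polynomials in the $\rho_i$ and $\sigma_i$. By \eqref{eq:CP}, both bounds also hold for matrices.

\emph{Step 2: scalar linear problems.} Let $x\in\Sigma_\alpha^d$ and $u=\psi/(1+s/\tau)$, where $\lVert\psi\rVert_{C^{k+2}[0,1]}\le1$, and take exact starting values. Then $\lvert u^{(j)}\rvert\lesssim\tau/(\lvert s\rvert+\tau)$. The error solves $\rho(\Delta)e_n=b_n$ with
\[
b_n=\sigma(\Delta)(su+\tau u')(t_n)-\rho(\Delta)u(t_n).
\]
The coefficients $\sigma_j$, $s\sigma_j$ and $\rho_j$ are bounded. Taylor expansion at $t_n$ therefore yields
\[
b_n=\sum_{j\le k+1}\hat D_j\tau^ju^{(j)}(t_n)+O\big(\tau^{k+2}\max\lvert u^{(k+2)}\rvert\big),\qquad D(e^z-1)=\sum_j\hat D_jz^j .
\]
Each $\hat D_j$ is a fixed combination of $D_0,\dots,D_j$, so it also satisfies \eqref{eq:defect}.

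If $\lvert s\rvert\ge1$, we use $p\ge q-1$ and \eqref{eq:size} to get
\[
\lvert e_n\rvert\lesssim\frac{\tau^p(\lvert a\rvert+\tau)^{k-p}}{(\lvert a\rvert+\tau)^k}\,\frac{\tau}{\lvert s\rvert}\le\frac{\tau}{\lvert s\rvert}\Big(\frac{\tau}{\lvert a\rvert}\Big)^{q-1}\lesssim\tau^q .
\]
If $\lvert s\rvert\le1$, then $\lvert a\rvert\asymp1$ and
\[
\lvert e_n\rvert\lesssim\frac{\tau^p(\lvert s\rvert+\tau)^2}{\lvert s\rvert+\tau}\,\frac{\tau}{\lvert s\rvert+\tau}=\tau^{p+1}\le\tau^q .
\]

\emph{Step 3: linear systems.} For fixed $\psi$, $\tau$ and $n$, the error in Step 2 is holomorphic in $x$ near $\Sigma_\alpha^d$. By \eqref{eq:CP}, a solution with $(I+A)u(t)=\psi(t)z$, for a fixed vector $z$, has error $O(\tau^q\lVert z\rVert)$. A general $v=(I+A)u$ is a superposition of such functions:
\[
v(t)=\sum_{j\le k+3}\frac{t^j}{j!}v^{(j)}(0)+\int_0^1\frac{(t-\theta)_+^{k+3}}{(k+3)!}v^{(k+4)}(\theta)\,d\theta .
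\]
The scalar factors are uniformly bounded in $C^{k+2}$. With exact starting values, the error is thus $O(\tau^q\lvert u\rvert_{k+4})$.

\emph{Step 4: semilinear systems.} Let $k\ge2$. The term $b_n$ now contains in addition $\tau\sigma(\Delta)\eta_n$, where $\eta_n=f(t_n,u_n)-f(t_n,u(t_n))$. Since $p<k$, only $\eta_l$ with $l<n$ contribute to $e_n$. By \eqref{eq:kernel}, their contribution is at most $CL_f\tau\sum_{l<n}\lVert e_l\rVert$. Steps 1 and 3 and the discrete Gronwall lemma give \eqref{eq:main}.
\end{proof}

Table \ref{tab} lists the resulting maximal orders.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}\hline
Steps $k$&1&2&3&4&5&6&7&8\\\hline
$d=2$&2&2&3&3&4&4&5&5\\
$d=3$&3/2&2&2&5/2&3&3&7/2&4\\\hline
\end{tabular}
\caption{Largest stiff order of a separable $k$-step method that is $A(\alpha)$-stable for some $\alpha>0$.}\label{tab}
\end{table}

\subsection{Power bounded implementation}
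The bound \eqref{eq:main} measures the starting errors through their divided differences, because the roots $\zeta_i$ cluster at $1$ when all directions are stiff. With additional stored vectors, the same method can be run in a form that is uniformly stable under perturbations of the state.

\begin{proposition}\label{prop:power}
In the setting of Theorem \ref{thm:main} with $k\ge2$, there are fixed matrices $\mathsf R,\mathsf B,\mathsf C$ with bounded entries in $\mathcal K_\alpha$ such that
\[
V_{n+1}=\mathsf RV_n+\tau\mathsf Bf_n,\qquad u_n=\mathsf CV_n
\]
reproduces Algorithm \ref{alg} for a suitable $V_0$. Moreover, $\sup_{n\ge0}\lVert\mathsf R^n\rVert$ is bounded in terms of $d,q,m,\alpha$ only.
\end{proposition}
\begin{proof}
Call $b\in\mathcal K_\alpha$ \emph{small} if $\lvert b\rvert\lesssim\lvert a\rvert$. The functions $a$, $a_\mu$, $e^{-s/k}$ and $se^{-s/k}$ are small. We also have $\prod_\mu y_\mu^{-1}=a_1^m/y_1$ and $s\prod_\mu y_\mu^{-1}=\sum_\mu(x_\mu/y_\mu)a_\mu^m$. The definitions then show that, for $j<k$, both $\rho_j$ and $\sigma_j$ are finite sums of products of $k-j$ small functions. Using $w/(w+a)=1-a/(w+a)$, we can write
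\[
\frac{\rho}{(w+a)^k}=1-U,\qquad \frac{\sigma}{(w+a)^k}=\tilde U,
\]
where $U$ and $\tilde U$ are finite sums of products of between $1$ and $k$ factors $b/(w+a)$ with $b$ small.

Implement each factor by a stored vector $z_{n+1}=(1-a)z_n+b\cdot(\text{input at step }n)$, and each product by a chain of such vectors. The chains of $U$ receive $u_n$, those of $\tilde U$ receive $\tau f_n$, and $u_n$ is the sum of the last vectors of all chains. This defines $\mathsf R$, $\mathsf B$ and $\mathsf C$. In terms of convolutions,
\[
u=U*u+\tau\tilde U*f+\phi,
\]
where $\phi$ is the output of the chains started from $V_0$ with zero input. Since $(\Delta+a)^k\phi=0$, applying $(\Delta+a)^k$ gives $\rho(\Delta)u=\tau\sigma(\Delta)f$. One chain of $U$ is $\pm a^k/(w+a)^k$, and $a$ is invertible. Hence $\phi_0,\dots,\phi_{k-1}$, and with them $u_0,\dots,u_{k-1}$, can be prescribed.

By \eqref{eq:CP}, it suffices to bound $\mathsf R^n$ for scalar $x$. Let $f=0$ and $\lVert V_0\rVert=1$. From $\lvert a\rvert\le1$ and $\lvert\arg a\rvert\le\pi/4$ we get $\lvert1-a\rvert\le1-c\lvert a\rvert$. So each factor $b/(w+a)$ has a kernel with bounded $\ell^1$ norm, and $\lvert\phi_n\rvert\lesssim e^{-c'\lvert a\rvert n}$. We have $u=(1-U)^{-1}*\phi$, where
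\[
(1-U)^{-1}=\prod_{i=1}^k\Big(1+\frac{a+w_i}{w-w_i}\Big).
\]
By Lemma \ref{lem:roots}, each factor has a kernel with bounded $\ell^1$ norm, except possibly when $i=1$ and $\lvert s\rvert<1$. In that case its kernel is bounded, and $\phi$ has bounded $\ell^1$ norm because $\lvert a\rvert\asymp1$. Thus $u_n$ is uniformly bounded, and so are all vectors in the chains.
\end{proof}

\section{Model problems}\label{sec:problems}

\subsection{Problem 1 - Heat equation with a smooth source}
Let $\Omega=(0,\pi)^d$ and consider
\begin{equation}\label{eq:heat}
u_t-\nabla^2u=t^J\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad u(0)=0 .
\end{equation}
We discretize in time only. The method \eqref{eq:method} acts on the sine coefficient with index $l\in\mathbb N^d$ with $x_\mu=\tau l_\mu^2$.

\begin{proposition}\label{prop:heat}
Apply a separable $k$-step method to \eqref{eq:heat} with an integer $J\ge k$ and any starting values. Suppose that $\lVert e_n\rVert_{L^\infty(\Omega)}\le C\tau^q$ for $t_n\in[\frac14,\frac34]$ and all small $\tau$, where $q>1$. Then statements (i) and (ii) of Theorem \ref{thm:barrier} hold.
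\end{proposition}
\begin{proof}
It suffices to verify \eqref{eq:a} and \eqref{eq:b}. Let $\Psi$ be smooth and supported in a fixed compact subset of $(0,\infty)^d$, and let $N\ge1$. The sine coefficients of a bounded function $F$ satisfy
\begin{equation}\label{eq:band}
\Big\lvert\sum_l\Psi(l/N)\hat F_l\Big\rvert\le C\lVert\Psi\rVert_{C^{2d}}\lVert F\rVert_{L^\infty}.
\end{equation}
Indeed, summing by parts up to twice in each variable bounds the kernel $\sum_l\Psi(l/N)\prod_\mu\sin(l_\mu z_\mu)$ by $C\lVert\Psi\rVert_{C^{2d}}\prod_\mu N(1+Nz_\mu)^{-2}$ on $\Omega$.

The constant function has coefficients $\hat1_l=\prod_\mu4/(\pi l_\mu)$ if all $l_\mu$ are odd, and $\hat1_l=0$ otherwise. The coefficient $\hat u_l(t)$ equals the polynomial $\hat1_l\,\tau L(\Delta)^{-1}t^J$ plus a term of modulus at most $J!\,\hat1_l\,e^{-\lvert l\rvert^2t}$. The difference $\tilde e_{n,l}$ between the numerical coefficient and this polynomial obeys
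\[
\rho(\Delta)\tilde e_{n,l}=\tau\,\hat1_l\,E(\Delta)t_n^J,\qquad E=D/L .
\]
Multiply by $\Psi(l/N)$ and by the weights $v_n$ of \eqref{eq:weights}, and sum over $l$ and $n$. Put $X=\tau N^2$ and assume $X\ge1$, so that the exponential terms are $O(\tau^q)$. With $\eta^2=(\eta_1^2,\dots,\eta_d^2)$, summation by parts and \eqref{eq:band} give
\[
\tau^j\Big\lvert\sum_l\Psi(l/N)E_j\big(X(l/N)^2\big)\hat1_l\Big\rvert\le C\tau^{q-1}\sum_{i=0}^k\tau^i\big\lVert\Psi(\eta)\rho_i(X\eta^2)\big\rVert_{C^{2d}} .
\]
The sum on the left is a Riemann sum for $(2/\pi)^d\int\Psi(\eta)E_j(X\eta^2)\prod_\mu\eta_\mu^{-1}\,d\eta$.

First take $X=1$ and $\tau\to0$. If $j<q-1$, the integral vanishes for every $\Psi$. Hence $E_j=0$ on $(0,\infty)^d$, and \eqref{eq:a} follows from $D=LE$.

Next take $\tau=X^{-\omega}$ and $X\to\infty$. By Cauchy's estimates, the expansions of Section \ref{sec:barrier} hold with all derivatives in $\eta$. The right-hand side is therefore $O(X^{-(q-1)\omega-\Lambda(\omega)})$. Since $s^{j+1}E_j\in\mathcal K_\alpha$, the quantities $\ord E_j$ and $\lead E_j$ are defined in the same way as before. If $\ord E_j<\infty$, choose $\Psi$ so that the integral with $\lead E_j$ in place of $E_j$ is nonzero. We obtain $\ord E_j+j\omega\ge\Lambda(\omega)+(q-1)\omega$, and \eqref{eq:b} follows from $D=LE$.
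\end{proof}

In 3D, no $A_0$-stable separable one-step method therefore solves \eqref{eq:heat} with $J\ge1$ to an order above $3/2$ in the maximum norm. This is consistent with the second-order results of \cite{CCEO}, since the increments of the source $t^J$ do not vanish on the boundary.

\subsection{Problem 2 - Advection-diffusion-reaction equation}
We combine the features of two test problems of \cite{CM}. With constants $\gamma\in\mathbb R^d$ and $\kappa>0$, consider
\[
u_t+\gamma\cdot\nabla u-\kappa\nabla^2u=\frac1{1+u^2}+g\quad\text{in }(0,1)^d,
\]
under homogeneous Dirichlet conditions. Take any conforming tensor product Galerkin discretization, written in $L^2$-orthonormal bases. Then $W(A_\mu)$ consists of numbers $\kappa\lVert v'\rVert_{L^2}^2+\gamma_\mu(v',v)_{L^2}$ with $v\in H_0^1(0,1)$. The second term is purely imaginary, and by Poincar\'e's inequality its modulus is at most $\lvert\gamma_\mu\rvert\lVert v'\rVert_{L^2}^2/\pi$. Thus $W(A_\mu)\subset\Sigma_\alpha$ whenever $\tan\alpha\ge\max_\mu\lvert\gamma_\mu\rvert/(\pi\kappa)$.

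The projected nonlinearity is Lipschitz on real vectors with a constant independent of the mesh, and Algorithm \ref{alg} has real coefficients. Theorem \ref{thm:main} therefore provides a method of any prescribed order on all such meshes, including Shishkin meshes. With exact starting values, the error bound depends on the mesh only through $\lvert u\rvert_{k+4}$ for the semidiscrete solution.

\section{Conclusions}\label{sec:concl}
We determined the least number of steps with which an $A(\alpha)$-stable separable method reaches stiff order $q$ in dimension $d\ge2$. For integer $q\ge2$ it is $d(q-1)-1$. The lower bound explains why one-step directional splitting loses order. The construction shows that $\varphi$-functions of Kronecker sums need not be computed accurately: a fixed quadrature, fractional powers of the 1D matrices and enough past values give any order.

The following questions remain open: (1) whether the barrier changes for factors without a power expansion at infinity; (2) when $A_0$-stability saves the one step that Theorem \ref{thm:barrier} allows; (3) how to treat variable step sizes; (4) whether the coefficients can be optimized to give competitive schemes of orders three and four.

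\end{document}
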